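# BIASED GRADIENTS IN PARTICLE FILTER TRAINING: CONSISTENCY, INSTABILITY AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* State space models are often fitted by gradient ascent through a particle filter, with the derivative of the resampling step dropped or discounted. We study what the resulting gradient bias does to the fitted parameter. We consider correctly specified, strongly mixing models, gradient rules that weight past derivatives by their lag, and training started near the true value. Training is governed by the covariance $M$ between the biased gradient and the score. If the eigenvalues of $M$ have positive real parts, training on $T$ observations gives a $\sqrt T$-consistent estimator once the particle number is much larger than $\sqrt T$. However, among these rules only the exact one is stable in every model. We then show how to do without both stability and a growing particle number, still without differentiating the resampling step. If $M$ is nonsingular, centering the gradient by simulation and applying a suitable gain matrix gives a $\sqrt T$-consistent, asymptotically normal estimator. It uses a fixed, sufficiently large particle number and tolerates a fixed, small jitter. When the Fisher information is nonsingular, the discount and particle number can be fixed so that the covariance is arbitrarily close to its inverse, at total cost $O(T\log^2T)$.

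*Key words and phrases:* Differentiable particle filters; Estimating equations; Resampling; Stability; State space models.

## 1. Introduction

Many statistical models specify a joint density for the data $y$ and hidden variables $z$, so that the likelihood

$$L(\theta\mid y)=\int p_\theta(y,z)\,dz \tag{1.1}$$

has to be approximated by simulation. For state space models the standard tool is the particle filter (Gordon et al., 1993), and $\theta$ is often fitted by gradient ascent on the logarithm of its likelihood estimate. Because resampling is discrete, automatic differentiation skips it. We call the result the *dropped gradient* (Maddison et al., 2017; Le et al., 2017; Naesseth et al., 2018). In general it does not converge to the score as the particle number grows (Corenflos et al., 2021).

Differentiable particle filters were designed to remove this error. Li et al. (2024) jitter the resampled particles and differentiate the resulting continuous distribution, a method they call reparametrized resampling via jittering (RRJ). They prove that a small jitter preserves the accuracy of the likelihood estimate. Their experiments also contain a puzzle: in the stochastic volatility model, the dropped gradient estimated the parameters better than both differentiable methods. An error in the gradient is evidently not the same as an error in the estimate. What a user needs to know is where training goes.

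We answer this question locally, for correctly specified, strongly mixing models. We treat all *lag rules*, which multiply the derivative generated $j$ steps earlier by a weight $\lambda_j$. These include the dropped gradient, fixed-lag gradients and discounted gradients; statements about particles assume geometrically decaying weights. Let $n$ be the particle number, $r$ the size of the jitter, and $M$ the covariance between the rule and the score.

1. If the eigenvalues of $M$ have positive real parts, training ends within $O_p(1/n+r)+o_p(T^{-1/2})$ of a $\sqrt T$-consistent, asymptotically normal estimator (Theorem 1).
2. For every inexact lag rule there are finite-state models in which $M$ is, relative to the Fisher information, as close as we like to any prescribed matrix. In particular, training can move away from the truth. The exact rule is the only one that is always stable (Theorem 2).
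3. If $M$ is nonsingular, a correction computed from simulated data gives $\sqrt T$-consistency with $n$ and $r$ *fixed*, provided $1/n$ and $r$ are below model-dependent thresholds (Theorem 3). When the Fisher information is nonsingular, the loss of efficiency can be made arbitrarily small (Corollary 1).

So within this setting, the derivative of the resampling step is not needed for consistency. It is needed if plain gradient ascent is to be stable in every model.

Section 2 discusses earlier work, and Section 3 sets up the model and the filter. Section 4 analyzes ordinary training, and Section 5 develops the correction. Section 6 works through a Gaussian example, and Section 7 lists limitations and open problems. All proofs are in the Supplementary Materials.

## 2. Related work

Differentiable resamplers have been built from optimal transport (Corenflos et al., 2021), jittering (Li et al., 2024), diffusions (Andersson and Zhao, 2025) and relaxed systematic resampling (Cumlin and Chatterjee, 2026). Poyiadjis et al. (2011) and Ścibior and Wood (2021) instead carry weight derivatives along the genealogy. Olsson et al. (2008) truncate such sums at a lag of order $\log T$, so that the truncation bias is negligible. Tan et al. (2024) discount them by a factor $\alpha$. Their convergence theorem is for $\alpha=1$, and they note that $\alpha<1$ would need control of the bias.

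The closest work is Nemeth et al. (2016). They show that, with infinitely many particles, a geometrically discounted score estimate is an unbiased estimating function for every discount factor. The mean-zero property in Section 4.1 is their observation in a more general form. Theorem 2 shows that it does not make gradient ascent safe for any discount factor below one. The mechanism resembles the failure of pseudo-linear regression when a positive-real condition is violated (Ljung, 1977). The sandwich covariance is that of Godambe (1960).

Centering a statistic by simulation is the idea of indirect inference (Gouriéroux et al., 1993; Gallant and Tauchen, 1996). What Theorem 3 adds is an analysis of this device for a particle gradient of fixed size as $T\to\infty$. Our proof relies on the forgetting theorem of Karjalainen et al. (2023). For comparison, the error bounds for recursive particle maximum likelihood vanish only as $n\to\infty$ (Tadić and Doucet, 2021). Stochastic approximation with conditional filters does reach the maximum likelihood estimate with fixed $n$ (Lindsten, 2013), but its ancestor sampling evaluates the transition density. In pathwise form, our correction uses only forward filter runs and a differentiable simulator.

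## 3. Preliminaries

### 3.1 Notation

Subscripts index time and superscripts index particles. We write $\mathbb E_\theta$ for expectation under the parameter $\theta$, and $\mathbb E$ for expectation under the true value $\theta^*$ and any simulation noise. Constants $c,C$ may change from line to line and do not depend on $n$, $r$, $T$ or the data; $C_n$ may depend on $n$. A matrix is *positive stable* if all its eigenvalues have positive real parts.

### 3.2 State space model

Let

$$X_0\sim\pi_\theta,\qquad X_t\mid X_{t-1}\sim g_\theta(\cdot\mid X_{t-1}),\qquad Y_t\mid X_t\sim f_\theta(\cdot\mid X_t),$$

where $\pi_\theta$ is invariant for $g_\theta$. Densities are taken with respect to probability measures on Polish spaces. The parameter set $\Theta\subset\mathbb R^q$ is a closed ball, and $Y_{1:T}$ is generated at an interior point $\theta^*$.

Gradient estimates are built from functions $u_t=u_t(\theta;x_{0:t},y_t)$ that satisfy Fisher's identity,

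$$\nabla\log p_\theta(y_{1:t})=\mathbb E_\theta[u_1+\dots+u_t\mid y_{1:t}],\qquad t\ge1. \tag{3.2}$$

In the *score form*, $u_t=\nabla\log(g_\theta f_\theta)$, with $\nabla\log\pi_\theta$ added to $u_1$. In the *pathwise form*, $X_t=F_\theta(X_{t-1},\varepsilon_t)$, and $u_t$ is the total derivative of $\log f_\theta(y_t\mid X_t)$ at fixed noise.

We assume that for some $\kappa\ge2$ and $\rho<1$, uniformly on $\Theta$:

**(A1)** The densities $\pi_\theta,g_\theta,f_\theta$ lie in $[1/\kappa,\kappa]$. They are $C^3$ in $\theta$, with derivatives bounded by $\kappa$.

**(A2)** Identity (3.2) holds. The $u_t$ are $C^3$ in $\theta$ and, with their derivatives, bounded by $\kappa$. For $t\ge2$, $|u_t(\theta;x_{0:t},y)-u_{t-1}(\theta;x_{1:t},y)|\le\kappa\rho^t$.

The last condition is automatic in the score form. In the pathwise form it holds when $F_\theta$ is a contraction in $x$, the derivatives are bounded, and the noise can be recovered from the states.

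### 3.3 Particle filters

The filter may move its particles with a kernel $\tilde g_\theta$ in place of $g_\theta$. Jittering the parent before propagation is an example, and the distance $r$ below is then at most of the order of the bandwidth when $g_\theta(x'\mid x)$ is Lipschitz in $x$.

---

**Algorithm 1:** Particle gradient with lag weights $\lambda_0=1,\lambda_1,\lambda_2,\dots$

**Input:** $\theta$, $y_{1:T}$, $n\ge2$.

Draw $X_0^1,\dots,X_0^n$ independently from $\pi_\theta$, with equal weights. For $t=1,\dots,T$:

1. Resample $n$ paths multinomially, and extend each by a draw $X_t^i$ from $\tilde g_\theta$.
2. Along path $i$, compute $u_t^i$ and $\omega_t^i=\sum_{j=1}^{t-1}\lambda_ju_{t-j}^i$.
3. Compute normalized weights $W_t^i\propto f_\theta(y_t\mid X_t^i)$, and set
$$G_t=\sum_iW_t^i(u_t^i+\omega_t^i)-\frac1n\sum_i\omega_t^i.$$

**Return** $G(\theta;y)=\sum_tG_t$.

---

In pathwise form, $\lambda=(1,0,0,\dots)$ gives the dropped gradient. The choice $\lambda_j=\mathbf 1\{j\le L\}$ is a fixed-lag rule, and $\lambda_j=\alpha^j$ is the discounted rule, for which $\omega_t$ is updated recursively. We call $\lambda\equiv1$ the *exact rule*. For statements about particles we assume:

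**(A3)** $|\lambda_j|\le\kappa\rho^j$. The kernel $\tilde g_\theta$ satisfies the bounds in (A1), and $\tilde g_\theta(\cdot\mid x)$ is within total variation distance $r\le1$ of $g_\theta(\cdot\mid x)$ for all $x,\theta$.

## 4. Training with Inexact Gradients

### 4.1 Forward and backward errors

Suppose that, before seeing $y_t$, a filter holds a positive predictive density $\hat p_t$ and a proposed derivative $\dot p_t$ with $\int\dot p_t=0$. It then reports $\dot p_t(y_t)/\hat p_t(y_t)$. This describes any pathwise bootstrap filter in which the Jacobian of resampling is replaced by a matrix computed from the past, including RRJ. If $p_t$ is the true predictive density, then

$$\mathbb E\left[\frac{\dot p_t(Y_t)}{\hat p_t(Y_t)}\,\Big|\,\text{past}\right]=\int(p_t-\hat p_t)\frac{\dot p_t}{\hat p_t}. \tag{4.3}$$

The right side vanishes when the forward pass is exact, however wrong $\dot p_t$ is.

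The dropped gradient is also the small-bandwidth limit of one RRJ step. Fix a weighted cloud with distinct first coordinates. Fix a uniform vector whose first entry lies strictly inside the weight interval of particle $i$, in sorted order. For a Gaussian kernel of bandwidth $h$, write the RRJ output as $X^i+hz$. Up to terms that are $O(e^{-c/h^2})$ together with their derivatives, the equations defining $z$ involve only the weights and the uniform vector. By the implicit function theorem, the derivatives of $z$ stay bounded as $h\to0$. The Jacobian of the output therefore tends to that of $X^i$.

For lag rules, define

$$d_{t,j}=\mathbb E_\theta[u_{t-j}\mid y_{1:t}]-\mathbb E_\theta[u_{t-j}\mid y_{1:t-1}],\qquad \psi_t=\sum_{j<t}\lambda_jd_{t,j},\qquad s_t=\sum_{j<t}d_{t,j}. \tag{4.4}$$

Identity (3.2) gives $\mathbb E_\theta[u_t\mid y_{1:t-1}]=0$ and $s_t=\nabla\log p_\theta(y_t\mid y_{1:t-1})$. When $r=0$, $\psi_t$ is the limit of $G_t$ as $n\to\infty$. Both $\psi_t(\theta)$ and $s_t(\theta)$ are martingale differences under $\theta$. At $\theta^*$, put

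$$M=\lim_t\mathbb E[\psi_ts_t^\top],\qquad V=\lim_t\mathbb E[\psi_t\psi_t^\top],\qquad \mathcal I=\lim_t\mathbb E[s_ts_t^\top]. \tag{4.5}$$

These limits exist for every bounded $\lambda$ (Section S2), and $\mathcal I$ is the Fisher information per observation.

### 4.2 Convergence of gradient ascent

Training uses a fresh filter run at each of $K$ iterations:

$$\theta_{k+1}=\theta_k+\frac\gamma T\,\Gamma\,G(\theta_k;Y),\qquad k=0,\dots,K-1. \tag{4.6}$$

Here $\Gamma$ is a fixed gain matrix, and $\Gamma=\mathrm{Id}$ is plain gradient ascent. The iteration stops if it leaves $\Theta$. Throughout, $K/\log T\to\infty$ and $\gamma=(\log T/K)^{1/2}$.

**Theorem 1.** *Assume (A1)–(A3) and $\det M\ne0$. Let $T\to\infty$, with $n$ and $r$ allowed to depend on $T$.*

*(i) With probability tending to one, $\sum_{t\le T}\psi_t(\theta)=0$ has a unique solution $\hat\theta_T$ in a fixed neighborhood of $\theta^*$, and*

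$$\sqrt T(\hat\theta_T-\theta^*)\Rightarrow N(0,\Sigma),\qquad \Sigma=M^{-1}VM^{-\top}.$$

*(ii) If $\Gamma M$ is positive stable, there are a ball $B_0$ around $\theta^*$ and $c>0$ such that, for fixed $\theta_0\in B_0$ and $1/n+r\le c$,*

$$\theta_K=\hat\theta_T+O_p(1/n+r)+o_p(T^{-1/2}).$$

*(iii) If $-\Gamma M$ is positive stable, there are a ball $B$ around $\theta^*$ and $c>0$ such that, for fixed $\theta_0\in B\setminus\{\theta^*\}$ and $1/n+r\le c|\theta_0-\theta^*|$, the iterates leave $B$ with probability tending to one.*

In case (ii), $\theta_K$ has the limit law in (i) when $1/n+r=o(T^{-1/2})$. The lag weights are held fixed, so the gradient remains inconsistent for the score whenever $\psi_t\neq s_t$.

### 4.3 Instability of every inexact rule

One might hope that some discounting or truncation scheme avoids case (iii) altogether. None does.

**Theorem 2.** *Let $\lambda$ be bounded, with $\lambda_0=1$ and $\lambda\not\equiv1$. For every $q\times q$ matrix $\Lambda$ and every $\varepsilon>0$, there is a finite-state model satisfying (A1) and (A2), with $\theta$ entering only the observation density, for which $\mathcal I$ is nonsingular and*

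$$\|M\mathcal I^{-1}-\Lambda\|\le\varepsilon.$$

*Consequently, a bounded lag rule with $\lambda_0=1$ makes $M$ positive stable in every model satisfying (A1), (A2) and $\det\mathcal I\ne0$ if and only if it is exact.*

Take $q=1$ and $\Lambda=-1$. Under (A3), Theorem 1(iii) then applies to every positive gain, and more particles do not help. This holds for the dropped gradient, for every fixed lag, and for every discount factor below one.

## 5. Gradient Centering via Simulation

### 5.1 Algorithm description

By (4.3), the term $O_p(1/n+r)$ in Theorem 1 comes from the forward pass. The filter makes the same forward error on data simulated from the model, so the error can be subtracted.

---

**Algorithm 2:** Centered particle gradient ascent

**Input:** $Y_{1:T}$, starting value $\theta_0$, gain $\Gamma$, particle number $n$.

For $k=0,\dots,K-1$:

1. Simulate a fresh series $\tilde Y_{1:T}$ from the model at $\theta_k$.
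2. Run Algorithm 1 at $\theta_k$ on $Y$ and, independently, on $\tilde Y$.
3. Set $\theta_{k+1}=\theta_k+(\gamma/T)\,\Gamma\{G(\theta_k;Y)-G(\theta_k;\tilde Y)\}$.

**Return** $\theta_K$.

---

Write $\delta=n^{-1}\log^4n+r\log^2(e/r)$, where the second term is zero if $r=0$.

**Theorem 3.** *Assume (A1)–(A3), and let $\Gamma M$ be positive stable. There are a ball $B_0$ around $\theta^*$ and constants $\delta_0,C>0$ with the following property. For every fixed $n$ and $\tilde g$ with $\delta\le\delta_0$, and every fixed $\theta_0\in B_0$, the output of Algorithm 2 satisfies*

$$\sqrt T(\theta_K-\theta^*)\Rightarrow N(0,\Sigma_{n,r}),\qquad \|\Sigma_{n,r}-\Sigma\|\le C\delta. \tag{5.7}$$

Neither the particle number nor the jitter has to change with $T$. They affect the asymptotic variance and leave no asymptotic bias.

### 5.2 Choice of the gain and the discount

Centering does not cure instability, but the gain does. A suitable gain can also be found without differentiating the resampling step. Simulate $N_0$ independent series $(\tilde X,\tilde Y)$ of length $T_0$ at $\theta_0$. Let $\hat M$ be the average over these series of

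$$T_0^{-1}\,G(\theta_0;\tilde Y)\,\Big(\sum_{t\le T_0}u_t(\theta_0;\tilde X_{0:t},\tilde Y_t)\Big)^{\!\top}.$$

**Proposition 1.** *Assume (A1)–(A3) and $\det M\ne0$. The ball $B_0$ and the threshold $\delta_0$ in Theorem 3 can be chosen to work for all $\Gamma$ with $\|\Gamma M-\mathrm{Id}\|\le1/2$. They can also be chosen so that $\Gamma=\hat M^{-1}$ meets this condition with probability arbitrarily close to one, for sufficiently large $T_0$ and $N_0$ that do not depend on $T$.*

For discounted rules, nonsingularity of $M$ follows from that of $\mathcal I$, apart from finitely many exceptions.

**Corollary 1.** *Assume (A1), (A2) and $\det\mathcal I\ne0$, and let $\lambda_j=\alpha^j$.*

*(i) The matrix $M$ is nonsingular for all but finitely many $\alpha\in[0,1]$.*

*(ii) For $\alpha$ close to one, $M$ is positive stable and $\Sigma=\mathcal I^{-1}+O((1-\alpha)^2)$.*

*(iii) For every $\varepsilon>0$ there are fixed $\alpha<1$ and $n$ such that Algorithm 2, with $r=0$, $\Gamma=\mathrm{Id}$ and a start in a fixed neighborhood of $\theta^*$, gives a $\sqrt T$-consistent, asymptotically normal estimator whose covariance is within $\varepsilon$ of $\mathcal I^{-1}$. With $K=\lceil\log^2T\rceil$, it uses $O(T\log^2T)$ particle updates in total.*

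The matrix $\mathcal I^{-1}$ is the asymptotic covariance of the maximum likelihood estimator (Bickel et al., 1998). For comparison, the $\sqrt T$-limit law supplied by Theorem 1 requires more than $T^{3/2}$ updates for a single gradient.

## 6. A Gaussian example

The instability also occurs in familiar models. The following one lies outside our assumptions, so we compute directly with the steady-state filter and $n=\infty$. Let

$$Y_t=\theta\cos(\omega t)+X_t+e_t,\qquad e_t\sim N(0,\sigma^2),\quad 0<\omega<\pi,$$

where $X$ is a stationary Gaussian autoregression with polynomial $a(z)$. Let $c(z)$ be the causal whitening filter of $X+e$, with $c(0)=1$, and let $S$ be the innovation variance.

The innovation $\nu_t(\theta)$ is the result of applying this filter to $Y_t-\theta\cos(\omega t)$. The dropped gradient is $\psi_t=\cos(\omega t)\,\nu_t(\theta)/S$. The time averages of the expected dropped gradient and the expected score are therefore

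$$\frac{\operatorname{Re}c(e^{i\omega})}{2S}(\theta^*-\theta)\qquad\text{and}\qquad\frac{|c(e^{i\omega})|^2}{2S}(\theta^*-\theta). \tag{6.8}$$

Both vanish at $\theta^*$, and the first points toward $\theta^*$ exactly when $\operatorname{Re}c(e^{i\omega})>0$. This is a positive-real condition of the kind found by Ljung (1977).

For an AR(1) state, $c(z)=(1-\phi z)/(1-bz)$ with $|\phi|,|b|<1$. Its real part has the sign of $1+b\phi-(b+\phi)\cos\omega$, which is positive. The dropped gradient is then always stable.

Now take $a(z)=(1-0.9z)^2$ and $\omega=\pi/6$, an annual cycle in monthly data. As $\sigma\to0$ we have $c\to a$, and $\operatorname{Re}a(e^{i\pi/6})\approx-0.154$. For small $\sigma$, the mean training flow diverges exponentially, although the log-likelihood is a concave quadratic.

## 7. Discussion

The two passes of a particle filter affect training differently. Forward errors, such as finite $n$ and jitter, shift the estimate, and centering removes the shift. Backward errors of lag type leave the true parameter an equilibrium, but they change its stability and the efficiency of the estimate. This suggests comparing gradient rules through $M$ and $V$, in addition to their mean squared error as estimates of the score.

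Our results are local and use strong mixing. They therefore do not cover the Gaussian and stochastic volatility experiments of Li et al. (2024), although (4.3) offers an explanation of those experiments. Correct specification is used in an essential way. We do not treat the learning of proposal parameters.

The backward pass of RRJ at a positive bandwidth satisfies (4.3), but it is not a lag rule, and Theorems 1–3 do not apply to it. It would be useful to compute its matrix $M$, and to develop an online version of Algorithm 2.

## Supplementary Materials

### S1. Forgetting and particle approximation

Enlarge $\rho$ so that $\rho\ge1-\kappa^{-2}$. We use two known facts.

**(F1)** Given observations $y_{1:t}$, the hidden chain is Markov, and each of its transition kernels dominates $\kappa^{-2}$ times a probability measure that does not depend on the current state (Cappé et al., 2005, Section 4.3). Hence, if $\varphi$ is a function of $X_v,X_{v+1},\dots$ and $s\le v$, then $\mathbb E_\theta[\varphi\mid X_s=x,y_{1:t}]$ has oscillation in $x$ at most $\rho^{v-s}\operatorname{osc}\varphi$. The same holds with $\tilde g$.

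**(F2)** Consider a multinomial particle filter whose transition densities and potentials are bounded above and away from zero. There are $\varepsilon,c>0$, depending only on these bounds, such that for all $n\ge2$ the laws of the particle vector after $k$ steps from any two starting vectors are within total variation distance $(1-\varepsilon)^{\lfloor k/(c\log n)\rfloor}$ (Karjalainen et al., 2023, Theorem 3.1).

Let $\varphi$ be bounded and determined by the history up to time $s<t$. Put $h(x)=\mathbb E_\theta[f_\theta(y_t\mid X_t)\mid X_s=x,y_{1:t-1}]$. By Bayes' rule, conditioning on $y_t$ changes the mean of $\varphi$ by

$$\operatorname{Cov}_\theta(\varphi,h(X_s)\mid y_{1:t-1})\,/\,p_\theta(y_t\mid y_{1:t-1}).$$

So (F1) gives

$$\big|\mathbb E_\theta[\varphi\mid y_{1:t}]-\mathbb E_\theta[\varphi\mid y_{1:t-1}]\big|\le\kappa\rho^{t-s}\|\varphi\|_\infty\operatorname{osc}f_\theta(y_t\mid\cdot). \tag{S.1}$$

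In particular, $|d_{t,j}|\le C\rho^j$.

Telescoping the last condition of (A2) and using (A3), each of $u_t+\omega_t$ and $\omega_t$ can be written as

$$\sum_{l=1}^t\varphi_l(x_{t-l:t},y_{t-l+1:t}),\qquad\|\varphi_l\|_\infty\le Cl\rho^l, \tag{S.2}$$

with functions $\varphi_l$ that do not depend on $t$.

Let $\Phi^n_t(\theta;y_{1:t})$ be the mean of $G_t$ given the data. Let

$$\Phi^\infty_t=\tilde{\mathbb E}_\theta[u_t+\omega_t\mid y_{1:t}]-\tilde{\mathbb E}_\theta[\omega_t\mid y_{1:t-1}],$$

where the tilde refers to the model with kernel $\tilde g$. For $\Phi\in\{\Phi^n,\Phi^\infty,\psi\}$, define $\Delta_1=\Phi_1$ and $\Delta_j(y_{1:j})=\Phi_j(y_{1:j})-\Phi_{j-1}(y_{2:j})$. Then

$$\Phi_t=\sum_{j\le t}\Delta_j(y_{t-j+1:t}). \tag{S.3}$$

Put $m=C\log n$ for $\Phi^n$, and $m=C$ in the other two cases.

**Lemma S1.** *Uniformly in $\theta$, $t$ and the data:*

*(a) $|\Phi^n_t-\Phi^\infty_t|\le C/n$ and $|\Phi_t^\infty-\psi_t|\le Cr$;*

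*(b) $|\Delta_j|\le Ce^{-j/m}$ and $\|\Delta_j\|_{C^2(\Theta)}\le C_ne^{-j/(4m)}$, where $C_n=C$ for $\Phi^\infty$ and $\psi$;*

*(c) $\mathbb E[\,|G-\mathbb E(G\mid y)|^2\mid y]\le CT$.*

*Proof.* (a) We use the standard telescoping argument (Del Moral, 2004, Chapter 7). Fix a term $\varphi=\varphi_l$ of (S.2). Let $t'=t$ for the weighted average in $G_t$, and $t'=t-1$ for the unweighted one. For $0\le s\le t$, put

$$Q_s\varphi(x_{0:s})=\tilde{\mathbb E}_\theta\Big[\varphi\prod_{v=s\vee1}^{t'}f_\theta(y_v\mid X_v)\,\Big|\,X_{0:s}=x_{0:s}\Big],\qquad R_s=\frac{\sum_iQ_s\varphi(X^i_{0:s})}{\sum_iQ_s1(X^i_{0:s})},$$

where the $X^i_{0:s}$ are the paths held at time $s$. Then $R_t$ is the particle average. Let $R_{-1}$ be its exact counterpart.

Given the past, the paths at time $s$ are independent and identically distributed. The ratio of the conditional means of the numerator and denominator of $R_s$ is $R_{s-1}$. The function $Q_s1$ varies by a factor of at most $\kappa^4$. By (F1), $Q_s\varphi/Q_s1$ has oscillation at most $o_s=2\|\varphi\|_\infty\rho^{(t-l-s)_+}$.

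Write $R_s-R_{s-1}=N/D$, where $N$ is a centered sample mean, $D$ is a sample mean with conditional expectation one, and $D\ge\kappa^{-4}$. Conditionally on the past, $\|N\|_2\le Co_s/\sqrt n$ and $\|D-1\|_2\le C/\sqrt n$. Since $N/D$ has the same mean as $N(1-D)/D$, the increment has mean at most $Co_s/n$ and $L^2$ norm at most $Co_s/\sqrt n$.

We have $\sum_so_s\le C(l+1)\|\varphi\|_\infty$. Summing over $s$ and $l$ proves the first bound, and also shows that the variance of $G_t$ given $y$ is at most $C/n$.

For the second bound, replace $g$ by $\tilde g$ one step at a time, in increasing order. The replacement at step $s$ moves the predictive law of $X_{0:s}$ by at most $r$ in total variation. With $Q_s$ now defined through $g$, it changes the ratio by at most $Cro_s$. Summing as before gives $Cr$.

(b) Take two filters with arbitrary states and histories at time $s$, and feed them the same later observations. By (F2), they can be coupled so that their particle vectors agree at time $\lceil(s+t)/2\rceil$, except with probability $Ce^{-(t-s)/m}$, and evolve identically afterwards. On the coupling event, the terms of (S.2) with $l\le(t-s)/2$ agree. The remaining terms sum to at most $Ce^{-c(t-s)}$. Hence

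$$\text{the two conditional means of }G_t\text{ differ by at most }Ce^{-(t-s)/m}. \tag{S.4}$$

Taking $s=2$ gives $|\Delta_j|\le Ce^{-j/m}$. For $\Phi^\infty$ and $\psi$, use (F1) in place of (F2).

The density of the particle system up to time $j$ is a product of $O(nj)$ factors with bounded logarithmic derivatives, and $G_j$ has bounded derivatives. Thus $\|\Phi^n_j\|_{C^3}\le C(nj)^3$. In the same way, $\|\Phi_j\|_{C^3}\le Cj^3$ in the other two cases. The interpolation inequality

$$\|\Delta\|_{C^2}\le C\|\Delta\|_\infty^{1/3}\|\Delta\|_{C^3}^{2/3}$$

on the ball $\Theta$ gives the second bound.

(c) By (S.4) and the variance bound in (a), the conditional covariance of $G_s$ and $G_t$ is at most $C\min(1/n,e^{-|t-s|/m})$. These terms sum to at most $CT\log^2n/n\le CT$. ∎

### S2. The estimating function

Fix $\Phi=\psi$, or $\Phi=\Phi^n$ with $n$ and $\tilde g$ fixed. Define

$$\Psi(\theta,\theta')=\sum_{j\ge1}\mathbb E_{\theta'}\Delta_j(\theta;Y_{1:j}),\qquad H_T(\theta)=\frac1T\sum_{t\le T}\big\{\Phi_t(\theta;Y)-\mathbb E_\theta\Phi_t(\theta;\tilde Y)\big\}.$$

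The density of $(X_{0:j},Y_{1:j})$ has $O(j)$ factors, so each derivative in $\theta'$ costs a factor $Cj$. By Lemma S1(b), the series for $\Psi$ converges geometrically in $C^2(\Theta\times\Theta)$. By (S.3) and stationarity, its $t$-th partial sum is $\mathbb E_{\theta'}\Phi_t(\theta)$. Write $\partial_2$ for the derivative in $\theta'$, and put $M_\Phi=\partial_2\Psi(\theta^*,\theta^*)$.

**Lemma S2.** *As $T\to\infty$:*

*(a) $\sqrt TH_T(\theta^*)\Rightarrow N(0,V_\Phi)$ for some matrix $V_\Phi$;*

*(b) $\nabla H_T(\theta^*)\to-M_\Phi$ in probability, and $\|H_T\|_{C^2}\le C_n$;*

*(c) $H_T\to H$ uniformly in probability, where $H(\theta)=\Psi(\theta,\theta^*)-\Psi(\theta,\theta)$.*

*For $\Phi=\psi$ we have $H_T=T^{-1}\sum_t\psi_t$, $M_\psi=M$ and $V_\psi=V$. For $\Phi=\Phi^n$ and $\delta\le1$,*

$$\sup_{\theta,\theta'}\|\partial_2\Psi-\partial_2\Psi^\psi\|+\|V_\Phi-V\|\le C\delta, \tag{S.5}$$

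*where $\Psi^\psi$ denotes $\Psi$ for $\Phi=\psi$.*

*Proof.* By (A1), the chain $(X_t,Y_t)$ is uniformly ergodic, uniformly in the parameter. If $D_t$ is a bounded function of the $j$ observations ending at time $t$, summing covariances gives

$$\Big\|\sum_{t=j}^T(D_t-\mathbb ED_t)\Big\|_2\le C(jT)^{1/2}\|D\|_\infty, \tag{S.6}$$

and the same holds under any $\theta$.

Truncate (S.3) at a fixed $j$. Up to boundary terms, the truncated sum is a sum of a bounded function of a uniformly ergodic chain, so it satisfies the central limit theorem. By (S.6) and Lemma S1(b), the centered remainder divided by $\sqrt T$ is small in $L^2$, uniformly in $T$. This proves (a), with $V_\Phi$ the long-run covariance.

Applying (S.6) to $\Delta_j$ and $\nabla\Delta_j$ shows that $H_T\to H$ and $\nabla H_T\to\nabla H$ pointwise in probability. We have $\nabla H(\theta^*)=-M_\Phi$. The $C^2$ bound follows from Lemma S1(b) and the convergence of the series for $\Psi$, and it makes the convergence uniform. This proves (b) and (c).

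For $\Phi=\psi$, the martingale property gives $\mathbb E_\theta\psi_t(\theta)=0$ and $V_\psi=V$. It also gives

$$\partial_{\theta'}\mathbb E_{\theta'}\psi_t(\theta^*)\big|_{\theta'=\theta^*}=\mathbb E\Big[\psi_t\sum_{v\le t}s_v^\top\Big]=\mathbb E[\psi_ts_t^\top].$$

Letting $t\to\infty$ yields $M_\psi=M$.

For (S.5), compare $\Phi^n$ with $\Phi^\infty$, and $\Phi^\infty$ with $\psi$. By Lemma S1, the increments $\Delta_j$ for $\Phi^n$ and $\psi$ differ by at most

$$a_j=C\min(1/n,e^{-j/(C\log n)})+C\min(r,e^{-j/C}).$$

We have $\sum_jja_j\le C\delta$, which bounds the difference of the derivatives $\partial_2\Psi$. By (S.6), $C\sum_j\sqrt j\,a_j\le C\delta$ bounds the long-run standard deviation of $\Phi^n-\psi$. This bounds $\|V_\Phi-V\|$. ∎

Each $d_{t,j}$ is a linear combination of functions $\psi_t$ with finitely supported weights. By (S.3) and stationarity, $\mathbb E[d_{t,j}d_{t,j'}^\top]$ therefore converges, and by (S.1) it is bounded by $C\rho^{j+j'}$. So the limits (4.5) exist for every bounded $\lambda$.

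### S3. Proofs of Theorems 1 and 3

Take $\Phi=\psi$ for Theorem 1 and $\Phi=\Phi^n$ for Theorem 3.

**Step 1: the root.** Suppose $M_\Phi$ is nonsingular. By Lemma S2(a,b), with probability tending to one, $\theta\mapsto\theta+M_\Phi^{-1}H_T(\theta)$ is a contraction of a small fixed ball around $\theta^*$ into itself. Its fixed point $\hat\theta$ is the unique zero of $H_T$ there, and $\hat\theta-\theta^*=O_p(T^{-1/2})$. Taylor's theorem then gives

$$\sqrt T(\hat\theta-\theta^*)\Rightarrow N(0,M_\Phi^{-1}V_\Phi M_\Phi^{-\top}). \tag{S.7}$$

This proves Theorem 1(i). In Theorem 3, (S.5) shows that $M_\Phi$ is nonsingular for small $\delta_0$, and that the covariance in (S.7) is within $C\delta$ of $\Sigma$.

**Step 2: the drift.** Let $\Gamma M$ be positive stable. Lyapunov's equation supplies a positive definite $P$ with $z^\top P\Gamma Mz\ge|z|^2$ for all $z$. Write

$$H(\theta)=-A(\theta)(\theta-\theta^*),\qquad A(\theta)=\int_0^1\partial_2\Psi\big(\theta,\theta^*+v(\theta-\theta^*)\big)\,dv.$$

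Since $\Psi^\psi$ is $C^2$, (S.5) gives $\|A(\theta)-M\|\le C(|\theta-\theta^*|+\delta)$, without the term $\delta$ when $\Phi=\psi$. Choose $\delta_0$ and a ball $B$ around $\theta^*$ in the interior of $\Theta$, neither depending on $n$, such that $\|P\Gamma(A(\theta)-M)\|\le1/4$ on $B$.

With probability tending to one,

$$(\theta-\hat\theta)^\top P\Gamma H_T(\theta)\le-\tfrac12|\theta-\hat\theta|^2\qquad\text{for all }\theta\in B. \tag{S.8}$$

On a sufficiently small ball around $\theta^*$, whose radius may depend on $n$ when $\Phi=\Phi^n$, this follows from Lemma S2(b), the mean value theorem and $M_\Phi=A(\theta^*)$. On the rest of $B$, it follows from Lemma S2(c), the convergence $\hat\theta\to\theta^*$, and the inequality

$$(\theta-\theta^*)^\top P\Gamma H(\theta)\le-\tfrac34|\theta-\theta^*|^2.$$

**Step 3: the iterates.** Condition on data for which (S.8) holds and $\hat\theta$ is close to $\theta^*$. Both algorithms have the form

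$$\theta_{k+1}=\theta_k+\gamma\Gamma\{H_T(\theta_k)+e_k+\xi_k\},$$

where $e_k$ is predictable and $\xi_k$ has conditional mean zero.

For (4.6), Lemma S1 gives $|e_k|\le C\epsilon$ with $\epsilon=1/n+r$, and the conditional second moment of $\xi_k$ is at most $C/T$. For Algorithm 2, $e_k=0$ and we set $\epsilon=0$. There, Lemma S1(c) and (S.6) bound the second moment by $C_n/T$. Since $n$ is fixed in that case, we absorb $C_n$ into $C$ below.

Put $z_k=\theta_k-\hat\theta$ and $w_k=z_k^\top Pz_k$, and let $\tau$ be the exit time from $B$. We have $|H_T(\theta_k)|\le C|z_k|$ and $\gamma\to0$. Expanding the square and using (S.8) gives, for $k<\tau$ and large $T$,

$$w_{k+1}\le(1-c\gamma)w_k+C\gamma\epsilon^2+\eta_k,\qquad\eta_k=2\gamma z_k^\top P\Gamma\xi_k+C\gamma^2|\xi_k|^2. \tag{S.9}$$

Let $\bar N=\max_{k\le K}|\sum_{i<k\wedge\tau}\eta_i|$. Since $\gamma^2K=\log T$, Doob's inequality gives $\mathbb E\bar N\le C(\log T/T)^{1/2}$. Iterating (S.9) and summing by parts,

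$$w_k\le w_0+C\epsilon^2+2\bar N,\qquad k\le K\wedge\tau.$$

If $B_0$ and $\epsilon$ are small enough, it follows that $\tau>K$ with probability tending to one. This choice of $B_0$ depends only on $B$ and $P$.

Taking expectations in (S.9) now yields

$$\mathbb E[w_K\mathbf 1\{\tau>K\}]\le e^{-c\gamma K}w_0+C\epsilon^2+C\gamma/T=C\epsilon^2+o(1/T),$$

because $\gamma K/\log T\to\infty$. This proves Theorem 1(ii) and, with (S.7), Theorem 3.

**Step 4: repulsion.** If $-\Gamma M$ is positive stable, apply Step 2 to $-\Gamma$. Then the left side of (S.8) is at least $\frac12|\theta-\hat\theta|^2$. Discarding the nonnegative quadratic term in the expansion of $w_{k+1}$ gives, for $k<\tau$,

$$w_{k+1}\ge w_k+c\gamma(w_k-C\epsilon^2)+2\gamma z_k^\top P\Gamma\xi_k.$$

With probability tending to one, we have $w_0\ge c|\theta_0-\theta^*|^2$ and $C\epsilon^2\le w_0/4$, and the partial sums of the last term are at most $w_0/4$ in absolute value. On this event, induction gives

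$$w_k\ge\tfrac34w_0+\tfrac12c\gamma kw_0,\qquad k\le K\wedge\tau.$$

Since $\gamma K\to\infty$ and $w_k$ is bounded on $B$, we must have $\tau\le K$. This proves Theorem 1(iii). ∎

### S4. Proof of Theorem 2

Choose $J\ge1$ with $\lambda_J\ne1$. The model consists of $q$ independent copies of the following register.

The state is a vector of signs $(x^{[0]},\dots,x^{[J]})$. At each step, with probability $1/2$, all signs are redrawn uniformly; we call this a *refresh*. Otherwise every sign moves up one position, the last is discarded, and a new uniform sign enters position $0$. The uniform law is invariant, and the transition density with respect to it lies in $[1/2,2^J]$.

The observation is a pair of signs $(y',y'')$. Its density with respect to the uniform law is

$$(1+\beta'y'x^{[0]})(1+\beta''y''x^{[J]}).$$

For a matrix $D$ to be chosen, copy $i$ has amplitudes

$$\beta'=\eta\exp\{(D\theta)_i\},\qquad\beta''=\eta\exp\{\theta_i-(D\theta)_i\}.$$

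Take $\theta^*=0$, and take $\Theta$ so small that both exponentials are at most $2$. For $\eta\le1/4$, (A1) and (A2) hold with constants that do not depend on $\eta$. Here

$$u_t=D^\top u'_t+(\mathrm{Id}-D)^\top u_t'',$$

where the entries of $u'_t$ and $u''_t$ are the derivatives of the log observation densities with respect to $\log\beta'$ and $\log\beta''$.

Work at $\theta^*$ with one copy, and condition on the refresh times. The hidden signs are then independent, and each is observed at most once through $y'$ and at most once through $y''$. A sign is observed twice, through $Y'_{t-J}$ and $Y''_t$, exactly when $t>J$ and there is no refresh in $(t-J,t]$. Let $\chi_t$ be the indicator of this event, and put

$$\zeta_t=Y'_{t-J}Y''_t,\qquad\xi_t=\chi_t\frac{\eta^2\zeta_t}{1+\eta^2\zeta_t},$$

with $\xi_t=0$ for $t\le J$.

Summing over the two values of a sign shows that its contribution to $u'$ or $u''$ has posterior mean zero while the sign has been observed only once. After its second observation, at time $t$, both contributions have posterior mean $\xi_t$. Averaging over the refresh times gives, for $s\le t$,

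$$\mathbb E[u''_s\mid Y_{1:t}]=\mathbb E[\xi_s\mid Y_{1:t}],\qquad\mathbb E[u'_s\mid Y_{1:t}]=\mathbf 1\{s+J\le t\}\,\mathbb E[\xi_{s+J}\mid Y_{1:t}].$$

Also $\mathbb E[\xi_t\mid Y_{1:t-1}]=0$. Let $e_{t,j}$ be the vector, over the copies, of $\mathbb E[\xi_{t-j}\mid Y_{1:t}]-\mathbb E[\xi_{t-j}\mid Y_{1:t-1}]$. Substituting into (4.4),

$$s_t=\sum_je_{t,j},\qquad\psi_t=\sum_j\big\{\lambda_{j+J}D^\top+\lambda_j(\mathrm{Id}-D)^\top\big\}e_{t,j}. \tag{S.10}$$

We have $|\xi_t|=O(\eta^2)$, and the observation density has oscillation $O(\eta)$. So (S.1) gives $|e_{t,j}|\le C\eta^3\rho^j$ for $j\ge1$.

For $j=0$ and $t>J$, the refreshes in $(t-J,t]$ are independent of $Y_{1:t-J}$. The remaining $J$ observations reweight them by a factor $1+O(\eta)$. Hence $\mathbb E[\chi_t\mid Y_{1:t}]=2^{-J}+O(\eta)$, and

$$e_{t,0}=\eta^22^{-J}\zeta_t+O(\eta^3),$$

where $\zeta_t$ is now the vector over the copies. All these bounds are uniform in $t$.

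The entries of $\zeta_t$ are independent signs with mean $O(\eta^2)$. Therefore (S.10) yields

$$\mathcal I=\eta^44^{-J}\{\mathrm{Id}+O(\eta)\},\qquad M=\eta^44^{-J}\{\mathrm{Id}-(1-\lambda_J)D^\top+O(\eta)\}.$$

Set $D^\top=(\mathrm{Id}-\Lambda)/(1-\lambda_J)$ and let $\eta$ be small. This proves the first assertion.

For the second, the exact rule has $M=\mathcal I$, which is positive definite. For any other rule, take $\Lambda=-\mathrm{Id}$ in the construction. Then $M$ is a positive multiple of $-\mathrm{Id}+O(\eta)$, which is not positive stable for small $\eta$. ∎

### S5. Proofs for Section 5.2

*Proof of Proposition 1.* If $\|\Gamma M-\mathrm{Id}\|\le1/2$, we may take $P=2\,\mathrm{Id}$ in Section S3, and $\|\Gamma\|\le\frac32\|M^{-1}\|$. So $B_0$ and $\delta_0$ can be chosen uniformly over such $\Gamma$.

Given $\tilde Y$, the filter is independent of $\tilde X$. By (3.2),

$$\mathbb E\hat M=\frac1{T_0}\sum_{t\le T_0}\partial_{\theta'}\mathbb E_{\theta'}\Phi^n_t(\theta_0)\Big|_{\theta'=\theta_0}.$$

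As $T_0\to\infty$, this tends to $\partial_2\Psi(\theta_0,\theta_0)$. By (S.5), that limit is within $C(|\theta_0-\theta^*|+\delta)$ of $M$.

Shrink $B_0$ and $\delta_0$ so that this distance is at most $1/(9\|M^{-1}\|)$. Next choose $T_0$ large, and then choose $N_0$ by the law of large numbers. With probability as close to one as desired, $\|M^{-1}\hat M-\mathrm{Id}\|\le1/3$. This implies $\|\hat M^{-1}M-\mathrm{Id}\|\le1/2$. ∎

*Proof of Corollary 1.* By (S.1), $M(\alpha)=\sum_j\alpha^j\lim_t\mathbb E[d_{t,j}s_t^\top]$ is analytic for $|\alpha|<1/\rho$, and $M(1)=\mathcal I$. Its determinant is therefore not identically zero, so it has finitely many zeros in $[0,1]$. This proves (i).

Next, $|\psi_t-s_t|\le C\sum_j(1-\alpha^j)\rho^j\le C(1-\alpha)$. Hence $M=\mathcal I+O(1-\alpha)$, which is positive stable for $\alpha$ near one. The covariance between $M^{-1}\psi_t$ and $\mathcal I^{-1}s_t$ tends to $\mathcal I^{-1}$, so

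$$\Sigma-\mathcal I^{-1}=\lim_t\operatorname{Var}(M^{-1}\psi_t-\mathcal I^{-1}s_t)=O((1-\alpha)^2).$$

This proves (ii).

For (iii), first fix $\alpha<1$ so that $M$ is positive stable and $\|\Sigma-\mathcal I^{-1}\|\le\varepsilon/2$. Assumption (A3) holds after enlarging $\rho$. Then fix $n$ so that $\delta\le\delta_0$ and $C\delta\le\varepsilon/2$ in Theorem 3. Each iteration uses $2nT$ particle updates. ∎
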